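# Near-Optimal Shared Edge Caching from Next-Request Lists: Multi-User Paging on Directed Access Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A next-request predictor gives an edge server, for each file, a list of the files that may follow it. These lists form a directed graph, on which the users of a cell walk in an unknown interleaving. Near-optimal caching policies for several users on undirected graphs date from 1995, but the directed case has resisted. We give a polynomial-time randomized policy for every strongly connected directed graph and every number of users. Its competitive ratio at cache size $k$ is within an absolute constant of the optimal online ratio for that graph and that number of users, maximized over cache sizes within 1% of $k$. The guarantee has no additive term, and it degrades logarithmically with prediction errors. The policy evicts files from sets that the users are too few to keep revisiting. We also show that the optimal ratio can grow linearly with the number of users, and that every marking policy can be a factor $\Omega(\log k)$ from optimal with only two users.

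## I. Introduction

An edge cache relieves the backhaul only if it holds files that will be requested again. Pervej and Molisch [1] train a hierarchical federated model to predict each user's next video. In their experiments, the true request is almost always among the eight highest-ranked files. They expect caching performance to follow prediction accuracy, and they leave the cache policy to future work.

This paper is about that policy. Given the Top-$M$ lists, which files should a shared cache evict to minimize backhaul traffic? Prefetching the predicted files does not help, since a prefetch also crosses the backhaul. The server must instead deduce which files cannot be requested soon or often, without knowing which user acts next.

### A. State-of-the-Art

Without predictions, the optimal competitive ratio is $k$ for deterministic policies [2] and $\Theta(\log k)$ for randomized ones [3]. Borodin *et al.* [4] restricted the requests to walks on an *access graph* and sought efficient policies that are near-optimal on each graph. For undirected graphs, Irani *et al.* [5] settled the deterministic case. Fiat and Karlin [6] settled the randomized case and gave a deterministic policy for several users. Fiat and Mendel [7] showed that a single user's graph need not be known. For directed graphs, [5] treats one user on tree-connected directed cycles.

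Barve *et al.* [8] and Katti and Ramachandran [9] study shared caches when each user's whole sequence is known. Kumar *et al.* [10] study interleaved walks on directed graphs and give tight bounds in terms of a structural property of the graphs. Other works assume a known request distribution [11]–[13] or predicted return times [14].

The closest works are [6] and [10]. We know of no earlier efficient randomized policy that is near-optimal on each directed graph when several users share the files.

### B. Our Contributions

- We give one policy for all strongly connected graphs and all numbers of users. Its ratio is $O(\log(1/\epsilon))$ plus a constant times the largest optimal ratio at cache sizes $(1\pm\epsilon)k$ (Theorem 1). In particular, its worst ratio over all cache sizes is optimal up to a constant on every graph.
- We bound the cost of requests that fall outside the lists (Corollary 2).
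- We exhibit a graph with optimal ratio $\Theta(\min\{U,\log k\})$ for $U$ users. On it, all marking policies, the family used in [6] and [7], have ratio $\Omega(\log k)$ once $U\ge2$.
- For the request model of [1], we obtain a ratio independent of the cache and catalog sizes.

We do not prove optimality at each individual cache size. The range $(1\pm\epsilon)k$ is part of the result.

Section II gives the model, Section III the policy and its guarantee, and Section IV the two examples. Section V concludes, and the appendices contain the main proofs. Table I lists the notation.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal G$, $k$, $U$ | list graph, cache size, number of users |
| $R(k)$, $\varrho$ | optimal online ratio, benchmark (1) |
| $P_i$, $g_i$ | files of phase $i$, number of new ones |
| $h$, $K$, $\lambda=2^K$ | stage, level, slack factor |
| $H$, $\Pi$ | working graph, persistent files |
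| $D^+(x)$, $D^-(x)$ | files out- and in-dominated by $x$ |

## II. System Model

### A. Network Model

An edge server serves $U$ users from a catalog $\mathcal C$ of equal-sized files. Its cache holds $k$ files, where $2\le k<|\mathcal C|$, and starts empty. A requested file must be in the cache when it is served, and each fetch costs one unit. Prefetching is allowed. The server sees which user makes each request, for which a pseudonym suffices.

### B. Content Request Model and Benchmark

The graph $\mathcal G$ on $\mathcal C$ has an arc $y\to y'$ when $y'$ is on the list of $y$. We assume that $\mathcal G$ is strongly connected. A user's *position* is its last file, and initial positions are known. A sequence is *admissible* if each request moves one user along an arc. The sequence is otherwise arbitrary, but does not depend on the policy's random choices.

Let $\mathrm{OPT}$ be the optimal offline cost. Let $R(k)$ be the infimum of the numbers $\alpha\ge1$ for which some randomized online policy has expected cost at most $\alpha\,\mathrm{OPT}+\text{const}$ on all admissible sequences. That policy may use unlimited computation, and the constant may depend on $\mathcal G$, $k$ and $U$. For $0<\epsilon\le1/2$, put

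$$\varrho=\max_{|k'-k|\le\epsilon k}R(k')+\log(1/\epsilon).\tag{1}$$

Logarithms are to base two. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### C. Phases, Dominators and Chains: Preliminaries

Cut the sequence greedily into *phases* of $k$ distinct files. Let $P_i$ be the set of files of phase $i$, let $P_0=\emptyset$, and put $g_i=|P_i\setminus P_{i-1}|$. Then $\sum_i g_i\le2\,\mathrm{OPT}$ [3]. In phase $i$, the files of $P_{i-1}$ are *old* and the others are *new*. A file is *marked* once it has been requested in the phase. A *marking policy* never evicts a marked file.

Let $C$ be a strongly connected graph with a root $r$. A vertex $x$ *out-dominates* $y$ if it lies on every path from $r$ to $y$. It *in-dominates* $y$ if it lies on every path from $y$ to $r$. It *dominates* $y$ if it does either, that is, if it lies on every closed walk through $r$ and $y$. Domination is transitive.

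Out- and in-domination are the ancestor relations of two trees $T^+$ and $T^-$. Write $D^\pm(x)$ for the subtree of $x$ in $T^\pm$, including $x$. We use three standard properties, and their mirror images for $D^-$:

- A walk can enter $D^+(x)$ only at $x$.
- The vertex $x$ reaches all of $D^+(x)$ without leaving it.
- The root reaches every vertex outside $D^+(x)$ without entering it.

**Fact 1 (low-high orders [15]).** $T^+$ has a depth-first order in which each $v\ne r$ is reached from its parent by two paths of $C$. The inner vertices of one all precede $v$, and those of the other all follow the subtree of $v$.

Concatenating these paths gives two paths from $r$ to any $y$. One uses no vertex after $y$. The other uses only out-dominators of $y$ and vertices after $y$.

In a preordered set, a *class* is an equivalence class and a *chain* is a totally preordered subset.

**Fact 2 (Greene–Kleitman [16]).** For positive integers $K$ and $U$, exactly one of the following holds in a finite preordered set.

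- There are $U+1$ pairwise inequivalent elements, no $K+1$ of which form a chain.
- The set splits into $\rho$ single classes and $w$ chains, each a union of at least $K$ classes, with $\rho+Kw\le U$.

The elements or the partition can be found in polynomial time [17].

## III. Certificate-Guided Caching: Competitive Analysis

### A. The Policy

The policy has six steps and uses a large absolute constant $c$. As in [6] and [7], it first evicts according to the graph and finishes with random marking.

**Step 1 – Stages.** In phase $i\ge2$, *stage* $h\in\{1,2,4,\dots\}$ lasts while the number of new files requested so far lies in $(h/2,h]$. The cache holds these new files and all old files except a set of at most $h$ *holes*. A *strategy* is a rule for placing the holes during one stage, and it pays for each hole that it fills. *Random marking* orders the old files at random and takes the first $h$ unmarked ones as holes, or all of them if fewer remain.

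**Step 2 – Working graph.** Let $K_{\max}$ be the least $K\ge1$ with $2\cdot2^{cK}h\ge k$. Steps 2–5 are run for each level $1\le K<K_{\max}$, with $\lambda=2^K$ and $\gamma=\lambda h$.

Take the least $j\ge1$ with $g_{j+1}+\dots+g_{i-1}\le\gamma$, and put

$$V=P_j\cup\dots\cup P_{i-1},\qquad \Pi=P_j\cap\dots\cap P_{i-1}.$$

Each of these sets differs from $P_{i-1}$ in at most $\gamma$ files. Let $H_0$ consist of the strong components of $\mathcal G[V]$ that meet $\Pi$.

For each file $y$, look for a file $p\in\Pi$ and paths $p\to y$ and $y\to p$, each with at most $\gamma$ files outside $V$. If they exist, add one such closed walk, a *witness*, to $H_0$. The *working graph* $H$ is the graph induced by $\mathcal G$ on the resulting files, with the arcs between different strong components removed. Fix a root in each component.

**Step 3 – Templates and certificates.** A *template* consists of a component $C$ with root $r$, a downward path from $a$ to $b$ in $T^+$, and a downward path from $a'$ to $b'$ in $T^-$, where $a,a'\ne r$. Its *scope* is the set of files of $C\setminus\{r,b,b'\}$ on both paths. Put $F^+=D^+(a)$ and $F^-=D^-(a')$. Either path may be omitted. Its $D$-sets are then empty, and it does not restrict the scope.

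The template has three *parts*:

$$E^+=D^+(b),\qquad E^-=D^-(b')\setminus F^+,\qquad E^0=H\setminus(F^+\cup F^-).$$

Preorder $E^\pm$ by reachability inside $F^\pm$. In $E^0$, files in the same component are equivalent. All other pairs are incomparable. A *certificate* is either of the following:

1. one file of $\Pi\cap E^+$ that cannot be reached inside $F^+$ from any user's position at the start of the phase;
2. $U+1$ pairwise inequivalent files of $\Pi$, taken from the parts, no $K+1$ of which form a chain.

Greedily collect a maximal family of disjoint certificates. The template is *ample* if this family has at least $h$ members.

**Step 4 – Weights.** Call a distribution $\mu$ on $\Pi$ *flat* if $\mu(x)\le1/(\lambda^ch)$ for all $x$. By linear programming, find a distribution $\pi_K$ on ample templates that attains

$$\max_\pi\ \min_{\mu\text{ flat}}\ \sum_\tau\pi(\tau)\,\mu(\operatorname{scope}\tau).\tag{2}$$

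If no template is ample, set this value to zero and skip the level.

**Step 5 – Following vacancies.** The strategy of an ample template keeps one hole in each of $h$ certificates. In a one-file certificate, the hole stays put.

In a certificate of $U+1$ files, start with a token on each file. When a user requests a file carrying a token, the user becomes the *owner* of that file. The token moves to the file that this user owned before, which the user gives up. If there is no such file, the token dies. Each token defines a one-hole strategy. After the token dies, its strategy moves the hole, when hit, to any other file of the certificate. These $U+1$ strategies are combined by the rule of Step 6, with equal weights and $h=1$.

The template's strategy switches to random marking once at most $2\lambda^ch$ old files are unmarked, or once a one-file certificate is requested.

**Step 6 – Aggregation.** Give weight $2^{-K}\pi_K(\tau)$ to the strategy of template $\tau$ at level $K$, and weight $2^{-K_{\max}}$ to plain random marking. Follow a strategy drawn in proportion to the weights. When a strategy pays $s$ on a request, multiply its weight by $1-s/(2h)$. If it is the one being followed, redraw from the new weights with probability $s/(2h)$. This is the experts method for paging [18], with the redrawing rule of [19].

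### B. Competitive Ratio

**Theorem 1.** *The policy uses polynomially many arithmetic operations per request. For every strongly connected $\mathcal G$, all $U$, $k$ and $\epsilon$ as in Section II, and every admissible sequence,*

$$\mathbb E[\mathrm{cost}]\le O\Big(\max_{|k'-k|\le\epsilon k}R(k')+\log\frac1\epsilon\Big)\cdot\mathrm{OPT}.$$

*Sketch of Proof.* While a file in a template's scope stays unmarked, tokens can only move backward along chains. At most $U$ tokens die, so one token per certificate survives with $O(K)$ moves. Hence the policy is cheap if (2) is not too small. If (2) is small, most templates have few certificates, and Fact 2 lets $U$ users request almost every file for $\Omega(K)$ rounds. We arrange these rounds to avoid a randomly shrinking set. This forces ratio $\Omega(K)$ on every policy at a nearby cache size. The full proof is in the appendices.

**Corollary 1.** *For every $\mathcal G$ and $U$, the policy's ratio at every cache size is $O(\max_{k'}R(k'))$. No policy has a worst ratio over cache sizes below $\max_{k'}R(k')$.*

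This is the case $\epsilon=1/2$. The next corollary is proved in Appendix A.

**Corollary 2.** *On an arbitrary sequence in which $n_{\rm err}$ requests fall outside the lists,*

$$\mathbb E[\mathrm{cost}]\le O\Big(\min\Big\{\log k,\ \varrho+\log\Big(1+\frac{k\,n_{\rm err}}{\mathrm{OPT}}\Big)\Big\}\Big)\cdot\mathrm{OPT}.$$

**Remark 1.** Accuracy alone says little about the ratio. One user on a directed cycle of $k+1$ files has ratio 1. With one error per lap, the user can jump over an interval that is halved at random in each lap. Every policy then pays at least $1/2$ per lap in expectation, while $\Omega(\log k)$ laps cost OPT only $O(1)$. So Top-1 accuracy $1-O(1/k)$ can still leave ratio $\Omega(\log k)$.

## IV. Performance Comparisons

### A. The Number of Users and Marking Baselines

**Proposition 1.** *Let $\mathcal G$ be the cycle $v_0\to v_1\to\dots\to v_k\to v_0$ together with all arcs $v_0\to v_j$, $j\ge1$. Then $R(k')\le2U$ for every $k'\ge2$, and $R(k)=\Theta(\min\{U,\log k\})$. If $U\ge2$, every marking policy has ratio $\Omega(\log k)$ at size $k$.*

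*Proof.* For $k'\le k$, keep $v_0$ and the last $k'-2$ files permanently, and use one slot for the remaining, *low*, files. A completed lap from $v_0$ with $m\ge1$ low files has $k'+m-1$ distinct files, so it costs OPT at least $m-1$. One user's laps are disjoint in time. Hence there are at most $U\cdot\mathrm{OPT}+O(Uk)$ requests to low files other than the last low file. Each miss on that last file, except the first, follows such a request. This gives $R(k')\le2U$, and $R(k)=O(\log k)$ by [3].

For the lower bound, start with an interval of $v_2,\dots,v_{k-1}$ whose length is the largest possible power of two. In each round, keep a random half of it. One user laps over the files to its right. A fresh user walks from $v_0$ over the files to its left and stops. Lemma 4 in Appendix B, with $d=1$ and $p=1/2$, gives the bound.

Against a marking policy, user 1 first makes two laps that omit only $v_1$. User 2 then requests $v_1$, which opens a phase. Halve the interval as before, but let user 2 simply advance up to it each time. After the first round, all files outside the interval are marked. The missing file therefore lies inside it and is requested with probability $1/2$ in each later round. User 2 then finishes its lap and the process repeats. Each repetition costs OPT $O(1)$. ∎

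With two users, our policy thus has constant ratio on this graph.

### B. The Popularity–Preference Model

In [1], a user either requests the file most similar to its last one, or the most popular file of another of the $G$ genres. Call the most popular files *hubs*, and restrict the catalog to the files reachable from them.

**Proposition 2.** *In this model, $R(k)=O(\log(U+G))$ for every $k$.*

*Proof.* Each file has one outgoing similarity arc, and only hubs can lack an incoming one. So at most $G$ files have two or more incoming similarity arcs. Call these files, the hubs, and the similarity successors of the users' positions at the start of the phase *entries*. The catalog splits into at most $2G+U$ paths, each starting at an entry and containing no other. The marked files form a prefix of each path.

In stage $h$, run random marking on the last $h$ old files of each path. If some other old file is unmarked, so are the $h$ chosen files of its path. Enough holes are therefore always available. By (4) below, the stage costs $O(h\log(U+G))$. Summing over stages and phases gives the claim. ∎

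## V. Conclusion

Next-request lists can be turned, in polynomial time, into a shared caching policy that is near-optimal for the given lists and number of users, up to a small change of cache size. Our constants are large and we report no simulations. Removing the change of cache size, and treating user-specific lists or unequal file sizes, remain open.

## Appendix A: Proof of Theorem 1

Call a subgraph of $\mathcal G$ a *base* if it is a vertex-disjoint union of at most $U$ strongly connected graphs, each containing a cycle. We use three lemmas, which are proved in Appendix B.

**Lemma 1.** *There are numbers $\Gamma_i\ge g_i$ with $\sum_i\Gamma_i\le(2U^2+1)\sum_ig_i$ such that the following holds whenever $\Gamma_i\le\gamma<k$. The graphs $H_0$ and $H$ are bases. Each user's walk, from its position at the start of phase $i$ to its last request in $\Pi$ during that phase, is a walk in $H$.*

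**Lemma 2.** $\log\min\{U,k\}=O(\varrho)$.

**Lemma 3.** *There are absolute constants $c$ and $C_0$ such that, if $C_0\varrho\le K<K_{\max}$ and $\Gamma_i\le\lambda h$, then (2) is at least $\lambda^{-c}$.*

**Cost of aggregation.** The rule of Step 6 keeps the followed strategy distributed in proportion to the weights. Suppose the weighted mean payment on a request is $\bar s$. A redraw costs at most $h$, so the expected cost is at most $3\bar s/2$. The total weight, initially at most 1, is multiplied by $1-\bar s/(2h)$. A strategy with total payment $S$ keeps at least a fraction $e^{-S/h}$ of its weight. By Jensen's inequality, for any group of strategies with initial weight $\omega$ and weighted mean payment $\bar S$,

$$\mathbb E[\mathrm{cost}]\le3\bar S+3h\ln(1/\omega).\tag{3}$$

For randomized strategies, condition on their random choices and then take expectations.

**Cost of random marking.** Started with $N$ unmarked files, it pays in expectation at most

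$$\sum_{n\le N}\min\{1,h/n\}\le h+h\ln\max\{1,N/h\}.\tag{4}$$

**Cost of a certificate.** Assume the conclusion of Lemma 1, and let $x$ be an unmarked file in the template's scope.

A walk in $H$ that ends in $E^+$ and never steps onto $x$ lies in $D^+(x)\subseteq F^+$. So a one-file certificate is not requested.

Likewise, a walk in $H-x$ that starts in $E^-$ lies in $F^-$. Hence, within a part, reachability in $H-x$ implies the template's preorder. Also, files in different parts are not mutually reachable in $H-x$.

A token moves from $y$ to $y'$ only if one user requested $y'$ and later $y$, so that $y'$ reaches $y$ in $H-x$. The token therefore visits distinct files: at most $K$ in $E^+$, at most $K$ in $E^-$, and at most one in $E^0$. Each user kills at most one token, so some token survives and makes at most $2K$ moves. By (3), the template's strategy pays $O(h(K+\log U))$ in expectation while $x$ is unmarked and it has not switched.

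**Final result.** Plain random marking, (3) and (4) show that every stage costs $O(hK_{\max})$. Changing stage or phase costs $O(h)$. So on any sequence, phase $i$ costs

$$O\big(g_i(1+\log(k/g_i))\big).\tag{5}$$

Now put $K=\lceil C_0\varrho+\log(2\Gamma_i/h)\rceil$. We claim that stage $h$ costs $O(h(K+\log U))$. This is already shown if $K\ge K_{\max}$. Otherwise Lemma 3 applies.

Call $x\in\Pi$ *exceptional* if the templates with $x$ in their scope have $\pi_K$-weight below $\lambda^{-c}$. Fewer than $\lambda^ch$ files are exceptional, since otherwise the uniform distribution on them would contradict Lemma 3.

Consider the last moment of the stage at which more than $2\lambda^ch$ old files are unmarked. Since $|P_{i-1}\setminus\Pi|\le\lambda h$, one of them is a non-exceptional $x\in\Pi$. The strategies with $x$ in their scope have total weight at least $2^{-K}\lambda^{-c}$. They pay $O(h(K+\log U))$ up to that moment, and $O(hK)$ afterwards by (4). If there is no such moment, all level-$K$ strategies pay $O(hK)$. The claim follows from (3).

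Summing over $h<2g_i$, phase $i$ costs $O(g_i(\varrho+\log U+\log(\Gamma_i/g_i)))$. By concavity and Lemma 1,

$$\sum_ig_i\log(\Gamma_i/g_i)\le\log(2U^2+1)\sum_ig_i.$$

With (5), the ratio is $O(\min\{\varrho+\log U,\log k\})$, which is $O(\varrho)$ by Lemma 2.

For the running time, there are $O(\log k)$ levels and $O(|\mathcal C|^4)$ templates. Each step uses only shortest paths, dominator trees, Fact 2 or linear programming. ∎

**Proof of Corollary 2.** The proof of Lemma 1 assigns a history of phases $j(i),\dots,i$ to each phase $i$, on any sequence. The bound above holds for every phase whose history has no error. Each error lies in $O(U^2)$ histories. By (5) and concavity, the remaining phases cost $O(\mathrm{OPT}\cdot\log(2+kU^2n_{\rm err}/\mathrm{OPT}))$ in total. Now apply (5) and Lemma 2 as before. ∎

## Appendix B: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

For $1\le j<i$, let $O_{j,i}$ be the graph on $P_j\cup\dots\cup P_{i-1}$ whose arcs join consecutive requests of one user within these phases. Let $\Pi_{j,i}=P_j\cap\dots\cap P_{i-1}$.

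Suppose $i-j>U^2$. Each file of $\Pi_{j,i}$ is requested twice by some user, so it lies on a cycle. Moreover, $\Pi_{j,i}$ meets at most $U$ strong components of $O_{j,i}$. Indeed, if it met $U+1$, then in each phase some user would move from one of them to another. Each user can do so at most $U$ times, which allows only $U^2$ phases.

Call $(j,i)$ *closed* if $i-j>U^2$ and the following holds: whenever a user requests $p\in\Pi_{j,i}$ in phase $i$, the graph $O_{j,i}$ has a walk from $p$ to that user's position at the start of phase $i$.

Fix $j$, and consider the at most $U$ components of $O_{j,j+U^2+1}$ that meet $\Pi_{j,j+U^2+1}$. Once a user has requested a file in one of them, its own walk supplies the required return from that component in all later phases. So each pair of a user and a component spoils at most one value of $i$. Hence at most $2U^2$ values $i>j$ leave $(j,i)$ not closed.

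Let $j(i)$ be the largest $j$ with $(j,i)$ closed, or $0$ if there is none. Put $\Gamma_i=g_{j(i)+1}+\dots+g_i$. Each $g_j$ occurs in at most $2U^2+1$ of these sums, and each phase lies in $O(U^2)$ histories $j(i),\dots,i$.

Let $\Gamma_i\le\gamma<k$. Then $j(i)\ge1$, because $g_1=k$, and Step 2 chooses $j\le j(i)$. So $\Pi\subseteq\Pi_{j(i),i}$ and, if the history has no error, $O_{j(i),i}\subseteq\mathcal G[V]$. Hence $H_0$ and $H$ are bases. Finally, a user's walk up to its last request in $\Pi$, followed by the return walk, is a closed walk that meets $\Pi$. It has at most $g_i\le\gamma$ files outside $V$, so it lies in $H$. ∎

### B. Tools for Lower Bounds

Our adversaries extend the halving arguments used for undirected graphs in [4] and [6].

**Lemma 4.** *Let $H$ be a base and $1\le d\le|H|/2$. Suppose that at most $U$ users, starting from fixed positions and moving in $H$, can play $\ell$ random rounds with two properties.*

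1. *Given the earlier rounds, all but at most $d/2$ files of $H$ are each requested in the current round with probability at least $p$.*
2. *At least $d$ files of $H$ are requested in no round.*

*Then $R(|H|-d)\ge p\ell/10$.*

*Proof.* A cache of size $k'=|H|-d$ lacks at least $d$ files of $H$ when a round starts. So the round costs any policy at least $pd/2$ in expectation.

After the rounds, move the users to the roots along spanning in-trees, and then to their starting positions along spanning out-trees. In each of these two passes, perform all moves onto a given file consecutively. Each pass then splits into two blocks of at most $k'$ distinct files. The rounds form one more such block. The offline cost is at most $d$ per block. Repeat the whole process independently, and let the number of repetitions tend to infinity. ∎

Let $q$ be a large absolute constant, and let $\nu$ be a distribution on $C\setminus\{r\}$. Call $T^\pm$ *spread* if each of its root paths has mass at most $q^{-2}$. Call it *linear* if the support lies on one root path, the *spine*, which is cut into segments of mass at most $1/q$. In the linear case, let $F^\pm(x)$ be the subtree of the top vertex of the segment of $x$. In the spread case, let $F^\pm(x)=\emptyset$.

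**Lemma 5.** *Suppose each tree is spread or linear. There is a random set $Y$ with $\nu(Y)\ge q^{-3}$, and a random $x^*\in Y$ whose law is within total variation $3/q$ of $\nu$, with the following properties.*

*(a) For each $y\in C$, the following hold except with probability $O(1/q)$. If $y\notin F^+(x^*)$, then $r$ reaches $y$ in $C-Y$. If $y\notin F^-(x^*)$, then $y$ reaches $r$ in $C-Y$.*

*(b) Let $T^\sigma$ be linear, let $\nu(A)\ge1/4$, and draw $x'$ from $\nu$ independently. With probability at least $1/32-O(1/q)$, both $x^*$ and $x'$ lie in $A$, and $Y\cap F^\sigma(x')=\emptyset$.*

*Proof.* For each tree, form at most $q$ intervals of mass at most $2/q$. For a linear tree, use runs of consecutive segments. For a spread tree, use intervals of the order in Fact 1, and discard every $x$ whose subtree is not contained in its own interval. Such an $x$ is an ancestor of the first vertex of the next interval, so the discarded mass is at most $1/q$.

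Group the remaining support into boxes according to the pair of intervals, and discard the boxes of mass below $q^{-3}$. Draw $x^*$ from what is left, and let $Y$ be its box.

We prove (a) for $T^+$; the other tree is symmetric. Suppose $T^+$ is spread. Except with probability $O(1/q)$, the file $y$ lies outside the interval of $x^*$. Then $Y$ contains no out-dominator of $y$, and one of the two paths from Fact 1 avoids $Y$.

Suppose $T^+$ is linear. At most one interval contains both an out-dominator of $y$ and a vertex that is not one. If $x^*$ is outside that interval and $y\notin F^+(x^*)$, then $y$ is outside the subtree of the highest vertex of $Y$. That subtree contains $Y$, and $r$ reaches $y$ without entering it.

For (b), two independent draws from $\nu$ lie in $A$ and in different intervals with probability at least $1/16-2/q$. By symmetry, the first is the higher one in half of these cases. If $x^*$ is in a higher interval than $x'$, then $Y$ misses $F^\sigma(x')$. ∎

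**Lemma 6.** *Let $H$ be a base with $\big||H|-1-k\big|\le\epsilon k$. Each component, with any root, has a set of $2^{O(\varrho)}$ **terminals** such that every file of the component dominates a terminal.*

*Proof.* Take a minimal such set $Z$. By transitivity, no file of $Z$ dominates another. So every root path of either tree contains at most one file of $Z$.

Suppose $|Z|\ge q^{3\ell+2}$, and start with the uniform distribution on $Z$. In each of $\ell$ rounds, apply Lemma 5 and condition on $Y$. Both trees remain spread. In each round, one user per component tours the strong component of its root in $H-Y$. By (a), every file is requested with probability at least $1/2$. The final $Y$ is never requested. Lemma 4 with $d=1$ gives $\varrho\ge\ell/20$. ∎

### C. Proof of Lemma 2

Put $\ell=\lceil21\varrho\rceil$ and $m=2^\ell$. If $k<4m/\epsilon$, we are done. Otherwise let $H$ be a largest strongly connected subgraph that contains a cycle and has at most $(1+\epsilon)k$ files. If there is none, let $H$ be empty.

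*Case 1: $|H|\ge(1-\epsilon)k+1$.* By Lemma 6, $H$ is covered by $t=2^{O(\varrho)}$ closed walks from the root, each made of two simple paths. Choose $m$ non-root files as candidates, and cut the walks at them into at most $t(2m+1)$ pieces.

Place $\ell$ users at the start of each piece, and $\ell$ at an in-neighbor of each candidate. In each round, keep a random half of the surviving candidates, and let fresh users request every other file of $H$. Lemma 4 gives $\varrho\ge\ell/20$, a contradiction. So there are not that many users, and $U\le2^{O(\varrho)}$.

*Case 2: $|H|<(1-\epsilon)k+1$.* Since $\mathcal G$ is strongly connected, some walk leaves $H$ and returns to it through distinct outside files. If $H$ is empty, take a cycle instead. By maximality, there are more than $(1+\epsilon)k-|H|$ of these outside files. A user can traverse them cyclically, returning through $H$.

Put $n=\lfloor(k-|H|)/(m-1)\rfloor$ and $k'=|H|+(m-1)n$. Then $1\le n\le\epsilon k$ and $|k'-k|\le\epsilon k$. Take $m$ consecutive disjoint blocks of $n$ outside files, and place $\ell$ users just before each block.

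In each round, keep a random half of the surviving blocks. Send a fresh user through every other block, and let one further user tour $H$. Each round costs any policy at least $n/2$ in expectation. After $\ell$ rounds, move the remaining users through their blocks, treating the surviving block last. The arrangement has now advanced by one block, at offline cost at most $3n$. Repeating it gives $R(k')\ge\ell/6$, a contradiction. So $U\le m\ell$. ∎

### D. Proof of Lemma 3

Suppose (2) is below $\lambda^{-c}$. By the minimax theorem, some flat $\mu$ gives mass below $\lambda^{-c}$ to the scope of every ample template. We show that $\varrho=\Omega(K)$, which is a contradiction for large $C_0$.

Recall that $k>2\lambda^ch$. For large $C_0$, we have $1/\epsilon\le\lambda$, and $U\le\sqrt\lambda$ by Lemma 2. Likewise, Lemma 6 gives at most $\lambda$ terminals in all.

**1) The size of $H$.** Add the witnesses to $H_0$ one at a time. Suppose that the number of files outside $V$ comes to exceed $2\gamma(\lambda+2U)$, and stop at that moment. The union so far is a base to which Lemma 6 applies, with roots in $H_0$.

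Take $H_0$, at most one witness per terminal, and at most $2U$ further witnesses that join the components of $H_0$ which have merged. These connect each terminal with its root in both directions. They therefore contain all dominators of terminals, that is, every file of the base. But they have at most $2\gamma(\lambda+2U)$ files outside $V$, a contradiction.

Hence $|H\setminus\Pi|\le8\lambda^2h$, and Lemma 6 applies to $H$. Fix its terminals.

**2) Normalizing the distribution.** We repeatedly condition the distribution on subsets, and call the files in its support *candidates*. The conditionings in parts 3–5 will together retain a fraction at least $\theta=\lambda^{-c_1}$ of the mass, for an absolute constant $c_1$ (see part 6). Put $\zeta=\theta\lambda^{-3}$. The constant $c$ is chosen after $c_1$.

Condition on a set $C\setminus\{r\}$ of mass at least $1/(2U)$, where $C$ is a component with root $r$. While some tree not yet declared linear has a root path of mass at least $\zeta$, condition on that path and declare the tree linear. Any other tree is treated as spread.

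For a linear $T^\pm$, let $z^\pm$ be the deepest candidate, and end the spine there. Cut the spine above $z^\pm$ into at most $2/\zeta$ segments of mass at most $2\zeta$, each starting at a candidate. Thus segment tops lie on every spine. A segment with top $a$, followed by the spine vertex $b$, has the *slab* $D^\pm(a)\setminus D^\pm(b)$.

The segments of a candidate $x\ne z^\pm$ determine a template $\tau(x)$ with $x$ in its scope. At most $4/\zeta^2$ templates arise. Discard $z^\pm$ and all candidates whose template is ample. For large $c$, this loses at most half of the mass. From now on, every segment, and every root path of a spread tree, has current mass at most $4\zeta/\theta=4\lambda^{-3}$.

Remove from $\Pi$ the greedy certificates of the remaining templates, and call the rest *live*. At most $\lambda^{O(1)}h$ files of $H$ are not live. No remaining template has a certificate among the live files. By Fact 2, the live files in its parts split into $\rho$ single classes and $w$ chains, with

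$$\rho+Kw\le U.\tag{6}$$

Since $K\ge2$, these chains lie in $E^+$ or $E^-$. Also, each live file of $E^+$ is reachable inside $F^+$ from some user's position at the start of the phase.

**3) Bands.** Condition on the value of $w$. Call a file *special* if it dominates $z^+$ or $z^-$, and *ordinary* otherwise. The special files lie on at most four simple paths.

Suppose $T^+$ is linear. Flag the terminals and the users' positions. For each terminal, also flag its ordinary in-dominator nearest the root, if it has one. Discard the at most $3\lambda$ segments whose slabs contain flags, and condition on the heaviest remaining run of segments. Their slabs form a *band* $D^+(\bar a)\setminus D^+(\bar b)$.

*Claim. An ordinary file $y$ of the band reaches no vertex of the spine of $T^+$ inside $D^+(\bar a)$.*

The subtree $D^+(y)$ lies in one slab, so it contains no terminal. Hence $y$ in-dominates a terminal. The file $y^*$ flagged for that terminal in-dominates $y$, is ordinary, and lies outside the band.

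Suppose the claim fails. The walk from $y$ stays in the band until it first meets the spine, so it avoids $y^*$. Since $y^*$ does not dominate $z^+$, the walk can continue to $z^+$ and then to $r$ while still avoiding $y^*$. This contradicts the choice of $y^*$ and proves the claim.

Take a remaining template whose segment in $T^+$ is highest. All band files below its slab lie in its part $E^+$. Consider the ordinary live ones among them. By the claim, those on one chain lie on a walk that avoids the spine. Those in one single class lie in one slab, since a closed walk through two slabs meets the spine.

Discard the highest slab and the at most $U$ slabs of these classes. Condition on the heaviest remaining run, and redefine $\bar a$ and $\bar b$ accordingly. Two properties now hold:

- The ordinary live files of the band lie on $w$ walks that avoid the spine.
- For every remaining template, $\bar b$ reaches every live file of $E^+$ inside $F^+$. This is because all user positions in $F^+$ lie in $D^+(\bar b)$.

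Next, if $T^-$ is linear, repeat the construction with the arcs reversed, considering only live files outside $D^+(\bar a)$. This gives a band $D^-(\bar a')\setminus D^-(\bar b')$. Its ordinary live files outside $D^+(\bar a)$ lie on $w$ walks that avoid the spine of $T^-$. For a spread tree, both $D$-sets are taken to be empty.

**4) A common plan.** For every remaining template, the sets

$$X^+=D^+(\bar b),\qquad X^-=D^-(\bar b')\setminus D^+(\bar a),\qquad X^0=H\setminus\big(D^+(\bar a)\cup D^-(\bar a')\big)$$

are contained in $E^+$, $E^-$ and $E^0$, respectively. For each part $\sigma$, let $\rho^\sigma$ count its single classes that contain a live file of $X^\sigma$, and let $m^\sigma$ count its other single classes. Condition on these six numbers, and put $m=m^++m^-+m^0$.

On $X^+$, use the partition of a remaining template with smallest $F^+$. Its equivalences and chains are valid for all remaining templates. On $X^-$, use a template with smallest $F^-$, and on $X^0$ use any template. In each single class used, choose a live file of $X^\sigma$, called an *anchor*, and place a user there. This takes $\rho-m$ users. Every live file of $X^+\cup X^-\cup X^0$ is now equivalent to an anchor or lies on one of $2w$ chains.

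The other live files lie on the $2w+4$ walks and paths of part 3. Each of these visits any segment top at most once. So, for any remaining template, it meets each of $F^+$ and $F^-$ in at most two subwalks. It therefore meets the three parts in at most five chains.

*Case A: $w\ge1$ or $m\ge K$.* Put $w_1=\max\{w,1\}$. For each remaining template, the anchors' classes and at most $2w+5(2w+4)\le32w_1$ chains cover all live files in its parts. By (6), at least $Kw+m\ge Kw_1$ users are unassigned. For each of $\ell=\lfloor K/64\rfloor$ rounds, reserve $32w_1$ users at $r$ and, if $T^+$ is linear, as many at $\bar b$.

*Case B: $w=0$ and $m<K$.* In part $\sigma$ of each remaining template, at most $m^\sigma$ live classes lack an anchor. Reserve $m^+$ users at $\bar b$, and $m^-+m^0$ users at $r$. The total is $\rho\le U$. Again put $\ell=\lfloor K/64\rfloor$.

**5) The rounds.** Say that a candidate $x$ *serves* a live file $y$ *in part* $\sigma$ if $y$ lies in that part of $\tau(x)$ and either is equivalent to an anchor or, in Case A, lies on one of the chains.

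In Case B, begin each round as follows. Suppose that some live $y$ lies unserved in part $\sigma$ for a set of candidates of mass at least $1/20$. Condition on that set, declare $y$ an anchor, and assign it a user reserved for $\sigma$. Repeat while this is possible. For every remaining template, each such step puts an anchor in a new one of its $m^\sigma$ classes. So the reserved users suffice, and there are fewer than $K$ such steps over all rounds.

A file lies outside the parts of $\tau(x)$ only if it lies in one of the slabs of $x$. Such candidates have mass at most $8\lambda^{-3}$. So in both cases, each live $y$ is served in one common part $\sigma$ by a set $A$ of candidates of mass at least $1/4$.

Now apply Lemma 5 to obtain $x^*$ and $Y$, and draw $x'$ independently. All moves of the round are made in $H-Y$.

- Each anchor's user walks to its anchor, if it is not yet there and can get there. It then tours the anchor's strong component in $H-Y$ and returns to the anchor.
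- In Case A, each chain of $\tau(x')$ gets a fresh user, who starts from $\bar b$ for part $E^+$ and from $r$ otherwise. For a chain in $E^\pm$ with $Y\cap F^\pm(x')=\emptyset$, the user goes to the earliest file of the chain that it can reach and follows the chain from there. For a chain in $E^0$, the user tours the strong component of $r$.

Finally, condition on $Y$.

Fix a live $y$ other than $r$, $\bar b$ and the anchors, with its $\sigma$ and $A$. We check that $y$ is requested with probability at least $1/32-O(1/q)\ge1/40$.

- *Part $E^+$.* On the event of Lemma 5(b), the candidate $x'$ serves $y$, and $F^+(x')$ misses $Y$. Inside this set, $\bar b$ reaches the relevant anchor or chain, and the user reaches $y$.
- *Part $E^-$.* On the event of Lemma 5(b), the set $F^-(x')$ misses $Y$. Also $x^*\in A$, so $y\notin F^+(x^*)$. By Lemma 5(a), except with probability $O(1/q)$, the root reaches $y$ in $H-Y$. It then also reaches any anchor equivalent to $y$. So the anchor's user or the chain's user requests $y$.
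- *Part $E^0$.* If $y\notin C$, its component has an anchor and is toured completely. Let $y\in C$. The class $E^0\cap C$ has at most one anchor, which is the same for all candidates. With probability at least $1/16-O(1/q)$, both $x^*$ and $x'$ lie in $A$. Except with probability $O(1/q)$, Lemma 5(a) then puts $y$, and that anchor if it exists, in the strong component of $r$. So $y$ is requested.

**6) Conclusion.** Parts 3–5 lose the following factors of mass:

- at most $(U+1)^7$ for $w$ and the six counts;
- at most $8\lambda$ for each of four choices of a run;
- at most $20^K$ for declaring anchors;
- at most $q^{3\ell}$ for the rounds.

Their product is at most $\lambda^{c_1}$ for an absolute $c_1$, as required in part 2.

Let $d/2$ be $U+2$ plus the number of files of $H$ that are not live. Then $d\le\lambda^{O(1)}h$, with an exponent independent of $c$. The final set $Y$ is never requested and has $\mu(Y)\ge\theta\zeta^2/(4U)$. Since $\mu$ is flat, $|Y|\ge d$ for large $c$.

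Since $k>2\lambda^ch$, we also have $d\le|H|/2$ and $\big||H|-d-k\big|\le\epsilon k$. Lemma 4 now gives $\varrho\ge\lfloor K/64\rfloor/400$. This contradicts $K\ge C_0\varrho$ for large $C_0$. ∎

## References

[1] M. F. Pervej and A. F. Molisch, "Resource-aware hierarchical federated learning in wireless video caching networks," arXiv:2402.04216, 2024.

[2] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[3] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young, "Competitive paging algorithms," *J. Algorithms*, 1991.

[4] A. Borodin, S. Irani, P. Raghavan, and B. Schieber, "Competitive paging with locality of reference," *J. Comput. Syst. Sci.*, 1995.

[5] S. Irani, A. R. Karlin, and S. Phillips, "Strongly competitive algorithms for paging with locality of reference," *SIAM J. Comput.*, 1996.

[6] A. Fiat and A. R. Karlin, "Randomized and multipointer paging with locality of reference," *STOC*, 1995.

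[7] A. Fiat and M. Mendel, "Truly online paging with locality of reference," *FOCS*, 1997; arXiv:cs/0601127.

[8] R. D. Barve, E. F. Grove, and J. S. Vitter, "Application-controlled paging for a shared cache," *SIAM J. Comput.*, 2000.

[9] A. K. Katti and V. Ramachandran, "Competitive cache replacement strategies for shared cache environments," *IPDPS*, 2012.

[10] R. Kumar, M. Purohit, Z. Svitkina, and E. Vee, "Interleaved caching with access graphs," *SODA*, 2020.

[11] A. R. Karlin, S. J. Phillips, and P. Raghavan, "Markov paging," *SIAM J. Comput.*, 2000.

[12] C. Lund, S. Phillips, and N. Reingold, "Paging against a distribution and IP networking," *J. Comput. Syst. Sci.*, 1999.

[13] A. Vakilian, "Tight lower bounds for distributional paging," arXiv:2610.40824, 2026.

[14] T. Lykouris and S. Vassilvitskii, "Competitive caching with machine learned advice," *J. ACM*, 2021.

[15] L. Georgiadis and R. E. Tarjan, "Dominator tree certification and independent spanning trees," arXiv:1210.8303.

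[16] C. Greene and D. J. Kleitman, "The structure of Sperner $k$-families," *J. Combin. Theory Ser. A*, 1976.

[17] A. Frank, "On chain and antichain families of a partially ordered set," *J. Combin. Theory Ser. B*, 1980.

[18] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Mach. Learn.*, 2000.

[19] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.
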